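# How Much Unfairness Can State Machine Replication Afford against a Mobile Adversary?

Claude

*Autonomous unpublished manuscript*

## Abstract

A proof-of-stake protocol must keep the adversary below a threshold $\alpha$ of the stake, although its own rewards move stake. McMenamin, Daza and Pontecorvi ensure this through exact fairness against a static adversary. They leave open the adversary that re-selects its players after every decision. We allow such a *mobile* adversary to exchange its players for any others of no greater current stake, and determine how much unfairness it leaves room for.

Suppose that at least half of the $n$ initial stakes are independent with bounded densities, and that the others are not too large. The adversary starts $\delta$ below $\alpha$ and may reach $\alpha$ with probability at most $\nu\le 1/n$. Put $\rho=\delta\sqrt{n/\min\{n,\ln(1/\nu)\}}$, and assume that $\delta$ is not exponentially small and $\rho$ is below a small constant. With high probability over the stakes, the largest lasting fluctuation of shares that a protocol can sustain in fault-free runs is $\Theta(\rho)$ against a static adversary and $\Theta(\rho/n)$ against a mobile one. The attack obeys the protocol until it reaches $\alpha$. The matching defence rounds the stakes once, using a public coin if $\nu>e^{-n}$. For $\nu\le e^{-n}$, the largest safe per-block inflation of a protocol that pays each reward to one player falls from $\Theta(\delta/n)$ to $\Theta(\delta/n^2)$. The positive results bound the adversary's share and make no claim about incentives.

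## 1 Introduction

In tokenised state machine replication (SMR), the resource that pays the players also weighs their votes. McMenamin, Daza and Pontecorvi [1] study this setting in the ByRa model, where each player is Byzantine or rational. They require a protocol to be *fair*: the adversary's share must never exceed its initial value. Their protocol Tenderstake pays every player in proportion to its stake at every block.

Many reward rules are not exactly fair. A rule that pays one proposer per block moves the shares back and forth, and so does a penalty that is later refunded. Against a static adversary, small movements are harmless. An adversary that starts $\delta$ below the threshold stays below it as long as no coalition gains $\delta$.

The analysis in [1] is for static adversaries. Its Remark 6.1 and its conclusion propose an extension to an adversary that re-selects its players after each decision. In the threat model of [1], the adversary's share evolves with the shares of the players it controls. Together these two features allow a new attack. The adversary holds players while their shares rise, and exchanges them before their shares fall. A bounded fluctuation can then be collected many times.

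The attack has a cost. Players are indivisible, so each exchange wastes some of the adversary's budget. A protocol can try to arrange the stakes so that this waste cancels the gain. We determine how far that defence can go.

### 1.1 Our Contribution

Our main result covers all protocols, deterministic or randomised. The *oscillation* of a run is the largest amount by which a coalition's share keeps fluctuating forever. A *typical* genesis is a random initial allocation as in Definition 3.1, outside an event of exponentially small probability. The constants $c$ and $C$ do not depend on $n$, $\delta$ or $\nu$.

**Theorems 5.7 and 7.3.** *Let the genesis be typical. Let $\nu\le1/n$, $\delta\ge e^{-cn}$ and $\rho=\delta\sqrt{n/\min\{n,\ln(1/\nu)\}}\le c$. Suppose that no adversary starting with share at most $\alpha-\delta$ reaches $\alpha$ with probability above $\nu$. Then, with probability at least $1-C\nu^{1/4}$, the oscillation of a fault-free run is at most $C\rho$ if adversaries are static, and at most $C\rho/n$ if they are mobile. Both bounds are attained up to constant factors, using a public coin when $\nu>e^{-n}$.*

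Mobility therefore costs a factor of order $n$ throughout this range. The limit $\rho/n$ is a $\rho$-fraction of one average player's stake, for all players' movements combined.

We draw two consequences, again for a typical genesis and $e^{-cn}\le\delta\le c$.

- In a deterministic fault-free run of a protocol safe against mobile adversaries, non-overlapping movements of size at least $C\delta/n$ have total size $O(\delta)$ over the protocol's whole life (Corollary 5.9).
- If each block mints a fraction $r$ of the supply for a single player and $\nu\le e^{-n}$, the largest safe $r$ is $\Theta(\delta/n)$ against static adversaries and $\Theta(\delta/n^2)$ against mobile ones (Theorem 7.6).

The second result has an unexpected side. Consider the rule that pays the player furthest below its genesis share. It stays within $nr$ of exact fairness. Yet for $e^{-cn}\le nr\le c$ and large $n$, a mobile adversary with any fixed positive share takes it over. If the same rule aims at *rounded* shares, it is safe whenever $r\le\delta/(32n^2)$.

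### 1.2 Organisation of the paper

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 defines the mobile adversary. Section 5 proves the limits that hold for every protocol. Section 6 describes Ticketstake, a rule based on rounding, and Section 7 proves that it meets those limits. Section 8 concludes.

## 2 Related Work

The closest work is [1]. We use its question and its evolving adversarial share, but none of its theorems. Wang, Yu and Fang [2] add participation costs and committee changes. They bound the Byzantine fraction of the rewards in each epoch after the network stabilises, with the Byzantine set fixed during the epoch.

Fanti et al. [3] and Roşu and Saleh [4] analyse the share of a fixed holder under random rewards. Pavloff et al. [5] show that Ethereum's inactivity penalties can lift a fixed Byzantine set above one third. Mobile corruption goes back to Ostrovsky and Yung [6] and has recently been studied for randomised consensus [7]. There, the corruption budget does not depend on rewards. Table 1 summarises these differences. We know of no earlier bound for an adversary that both moves and keeps its gains.

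| Work | Adversary moves | Share depends on rewards or penalties | Scope |
|---|---|---|---|
| Tenderstake [1] | No | Yes | Exact fairness |
| IC-BFT [2] | Not within an epoch | Yes | One protocol |
| Compounding and penalties [3, 4, 5] | No | Yes | Particular classes of rules |
| Mobile faults [6, 7] | Yes | No | Fault tolerance |
| This paper | Yes | Yes | Tight bounds over all protocols |

*Table 1: Treatments of the adversary's share.*

Rounding stakes to tickets is a known tool for making weighted protocols cheaper. Tonkikh and Freitas [8] show that $O(n/\delta)$ tickets suffice at a loss of $\delta$ in resilience; see also [9], and [10] for randomised committees. What is new here is that rounding stops a mobile adversary, and that no other method does better by more than a constant factor.

Several ideas in the proofs are borrowed.

- Buying low and selling high is Doob's upcrossing argument [11]. Profiting from fluctuating market shares is central to stochastic portfolio theory [12]. A related effect in a proof-of-stake token market appears in [13].
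- Kurz, Napel and Nohn [14] show that weights cannot move far without changing which coalitions reach a quota. Their error is of the order of the largest weight, which is too coarse for our purpose.
- Subset sums of random numbers are very dense [15]. This does not suffice, because a protocol can alter the stakes after seeing them. We need density for *every* allocation near the genesis. We obtain it through the Fourier connection between subset sums and approximate common divisors, as used in [16].
- The block argument in Lemma 5.5 is Montgomery-Smith's [17]. The greedy payment rule is in the spirit of the chairman assignment problem [18].

## 3 Preliminaries

The players form a set $N$ of size $n$. Player $i$ starts with stake $w_i\geq 0$, and $W=\sum_iw_i$. A *share vector* is a non-negative vector with sum 1. We write $s^H$ for the share vector after the decision at height $H$, so the genesis shares are $s=s^1=w/W$.

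For a vector $y$ and a coalition $A\subseteq N$, put $y(A)=\sum_{i\in A}y_i$. The distance between two share vectors is
$$d(x,x')=\max_A\,\bigl(x(A)-x'(A)\bigr)=\tfrac12\|x-x'\|_1 .$$
We write $\langle u\rangle$ for the distance from a real number $u$ to the nearest integer.

Fix the threshold $\alpha\in(0,1/2]$, which is $1/3$ in partial synchrony. Also fix $\beta_0\in(0,\alpha/4]$, $B>1$ and $\phi>0$. We will consider adversaries with initial share as low as $2\beta_0$. Put
$$\gamma=\frac{\beta_0}{80B},\qquad \lambda=\frac{\beta_0}{10}.$$
Throughout, $c$ denotes a small positive constant and $C$ a large one. They depend only on $\alpha,\beta_0,B,\phi$ and may change between statements. We assume $n\ge C$.

**Definition 3.1.** A random genesis is *smooth* if there is a set $R$ of at least $n/2$ players whose stakes are independent, with densities at most $\phi$ supported on $[1,B]$. The other stakes are fixed, sum to at most $Bn$, and are each at most $\gamma n/(32B)$.

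A smooth genesis satisfies $n/2\le W\le2Bn$ and $\max_i s_i\le\gamma/(16B)$.

**Remark 3.2.** This covers i.i.d. stakes from any law with bounded density and finite mean, including heavy-tailed ones. Choose an interval $[a,b]$ with $a>0$ and probability at least $2/3$, and divide all stakes by $a$. Condition on the set $R$ of players whose stakes fell in the interval, and on the other stakes. For suitable $B$ and $\phi$, Definition 3.1 then holds with probability $1-o(1)$, by the law of large numbers and because the largest stake is $o(n)$.

## 4 A Framework for Mobile Adversaries

Remark 6.1 of [1] does not specify how re-selection is paid for. We use the rule that an exchange may not increase the adversary's current stake.

**Definition 4.1.** A *mobile adversary with initial share $\beta$* first corrupts a coalition $A_1$ with $s(A_1)\le\beta$. After the decision at height $H+1$, its *budget* is $s^{H+1}(A_H)$. It then chooses any coalition $A_{H+1}$ with
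$$s^{H+1}(A_{H+1})\le s^{H+1}(A_H).$$
It *takes over* if its budget is ever at least $\alpha$. It is *static* if it never changes its coalition.

Unspent budget is lost. Our attacks therefore also work in models that let the adversary keep the change or corrupt part of a player. We do not bound the adversary's computation, but our attacks never break cryptography.

**Definition 4.2.** A protocol is *$(\delta,\nu)$-safe* against a class of adversaries if each member with initial share $\alpha-\delta$ takes over with probability at most $\nu$, when the uncorrupted players follow the protocol. It is $(\delta,\nu)$-safe *up to height $H^*$* if this holds for takeovers by that height.

ByRa SMR requires players holding more than $1-\alpha$ of the stake to follow the protocol [1, Definition 4.5]. An adversary that takes over can violate this by halting its players. Safety in the above sense is thus necessary for ByRa SMR.

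One obstacle to safety is elementary: evidence can outlive a corruption. Tenderstake, as specified for static adversaries, has the slashing behaviour described next.

**Proposition 4.3.** *Let $0<\beta<\alpha$ and $\max_i s_i\le\beta^2/6$. Suppose a protocol keeps deciding blocks and changes shares only by slashing. Suppose it eventually burns the stake of any player whose signature on a malformed message is published, however old the signature is. Then a mobile adversary with initial share $\beta$ takes over.*

*Proof.* Seat the players in a circle. At each height, corrupt the longest arc that fits the budget and starts where the previous arc ended. Each choice wastes at most $\beta^2/6$. The first $\lceil2/\beta\rceil\le3/\beta$ arcs therefore have share at least $\beta/2$ each, and they cover the circle.

Every corrupted player signs a malformed message, which the adversary withholds. The adversary keeps the last arc and publishes the messages of the players outside it, one at a time. Their stakes are burnt, and the arc's share rises until it reaches $\alpha$. ∎

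The rest of the paper concerns an obstacle that involves no evidence at all.

**Definition 4.4.** In an *innocent run*, all players follow the protocol. Messages are delivered by a scheduler that is allowed by the network model and does not depend on who is corrupted. A *passive* adversary observes the shares and re-selects its players, but lets them follow the protocol.

An innocent run produces a possibly random *trajectory* $s^1,s^2,\dots$, which we continue as a constant if decisions stop. This trajectory is independent of a passive adversary's coins. Innocent runs include runs with long delays, so they include any penalties imposed on players that merely appear inactive.

**Definition 4.5.** The *drift* of a trajectory is $\sup_H d(s^H,s)$. Its *oscillation* is
$$\max_{U\subseteq N}\Bigl(\limsup_H s^H(U)-\liminf_H s^H(U)\Bigr).$$
A coalition *crosses* $[a,b]$ each time its share passes from at most $a$ to at least $b$, or back.

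Oscillation is at most twice the drift. Given $\delta>0$ and $0\le\nu\le1/n$, we write
$$\kappa=\min\{n,\ln(1/\nu)\},\qquad \rho=\delta\sqrt{n/\kappa}.$$
In particular, $\rho=\delta$ when $\nu\le e^{-n}$, including $\nu=0$.

## 5 Limits on Unfairness against a Mobile Adversary

We first show that an exchange wastes only $O(\theta/n)$ of the budget, provided the shares are within distance $\theta$ of a typical genesis. We then use such exchanges to attack an arbitrary protocol.

The first lemma says that numbers with no approximate common divisor have no gaps near the middle of their subset sums.

**Lemma 5.1.** *There are an absolute constant $a_0\ge1$ and a constant $\xi_0=\xi_0(B)\in(0,1)$ with the following property. Let $\eta\in(0,1/2)$, let $m$ be large in terms of $\eta$ and $B$, and let $v_1,\dots,v_m\in[0,2B]$. Let $1\le F\le\cos(\pi\eta)^{-m/4}$. Suppose that for every $\xi\in[\xi_0,F]$, at least $m/2$ indices satisfy $\langle\xi v_i\rangle\ge\eta$. Then every $z\in[-2B,2B]$ is within $a_0/F$ of a sum $\sum_i\pm v_i/2$.*

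*Proof.* Put
$$G(u)=(a_0^2-u^2)\left(\frac{\sin(\pi u/2)}{\pi u/2}\right)^4,$$
with $a_0\ge1$ large enough that $\int G>0$. The fourth power is the Fourier transform of a twice continuously differentiable spline supported on $[-1,1]$. Hence
$$G(u)=\int_{-1}^1\hat G(\xi)e^{2\pi i\xi u}\,d\xi$$
with $\hat G$ real, even and continuous, and $\hat G(0)>0$. Choose $\xi_0\le1/(12B)$ so that $\hat G\ge\hat G(0)/2$ on $[-\xi_0,\xi_0]$.

Let $X=\sum_i\pm v_i/2$ with independent uniform signs. Then
$$F\cdot\mathbb E\,G\bigl(F(X-z)\bigr)=\int_{-F}^{F}\hat G(\xi/F)\cos(2\pi\xi z)\prod_i\cos(\pi\xi v_i)\,d\xi .$$

For $|\xi|\le\xi_0$ we have $\cos(2\pi\xi z)\ge1/2$ and $\cos(\pi\xi v_i)\ge e^{-4\pi^2B^2\xi^2}$. This range contributes at least $c/\sqrt m$.

On the remaining range, the product has absolute value at most $\cos(\pi\eta)^{m/2}$. That range contributes at most $2\max|\hat G|\cos(\pi\eta)^{m/4}$ in absolute value.

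The expectation is therefore positive for large $m$. Since $G(u)\le0$ for $|u|\ge a_0$, some value of $X$ has $|X-z|<a_0/F$. ∎

Fix $\eta\in(0,1/6)$ such that $6\eta\phi(B+2/\xi_0)\le\gamma/16$. We call an outcome of a smooth genesis *typical* if, for every $\xi\in[\xi_0,e^{\gamma n/100}]$, at most $\gamma n/8$ players in $R$ have $\langle\xi w_i\rangle<2\eta$. This property concerns the genesis alone, so the protocol may be designed with full knowledge of the stakes.

**Lemma 5.2.** *A smooth genesis is typical with probability at least $1-e^{-\gamma n/100}$.*

*Proof.* Fix $\xi\ge\xi_0$. The set $\{u\in[1,B]:\langle\xi u\rangle<3\eta\}$ is covered by at most $\xi B+2$ intervals of length $6\eta/\xi$. Each $w_i$ with $i\in R$ therefore lies in it with probability at most $\gamma/16$. By Chernoff's bound, more than $\gamma n/8$ of them lie in it with probability at most $e^{-\gamma n/48}$.

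Take a union bound over a grid of spacing $\eta/B$ in $[\xi_0,e^{\gamma n/100}]$. Moving $\xi$ to the nearest grid point changes each $\xi w_i$ by at most $\eta$. For large $n$, the total failure probability is at most $e^{-\gamma n/100}$. ∎

From now on in this section, the genesis is typical. The next lemma holds for all nearby share vectors at once, including those a protocol chooses in order to defeat it.

**Lemma 5.3 (Re-selection).** *There is a constant $C_0\geq 1$ such that the following holds for all $\theta\in[e^{-cn},c]$, with $\varepsilon=C_0\theta/n$. Let $x$ be a share vector with $d(x,s)\le\theta$, let $b\in[\beta_0,1/2]$, and let $y\in\mathbb R^N$ satisfy $y(N)=0$. Then some coalition $A$ satisfies*
$$b-\varepsilon\le x(A)\le b\qquad\text{and}\qquad y(A)\ge\lambda\|y\|_1 .$$

*Proof.* We may assume $\|y\|_1=1$. Put $v=Wx$, so that
$$\sum_i|v_i-w_i|\le4B\theta n. \tag{1}$$

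*Reserving players.* By (1), for small $\theta$ at least $n/4$ players in $R$ have $|v_i-w_i|\le1/2$. These players have $v_i\in[1/2,2B]$. Put $m=\lfloor\gamma n\rfloor\ge\gamma n/2$. Let $J$ consist of the $2m$ such players with smallest $|y_i|$, and split $J$ into sets $J_1,J_2$ of size $m$. Then
$$\sum_{i\in J}|y_i|\le8\gamma\le\frac{\beta_0}{10},\qquad x(J)\le8B\gamma=\frac{\beta_0}{10},\qquad x(J_1)\ge\frac{\gamma}{8B}\ge\max_ix_i. \tag{2}$$
The last inequality uses $\theta\le\gamma/(16B)$.

*Collecting the gain.* Order $L=N\setminus J$ by decreasing $y_i/x_i$. A player with $x_i=0$ goes first if $y_i>0$ and last otherwise. Put $b^*=b-x(J_2)/2$, and let $A'$ be the longest prefix with $x(A')\le b^*$. By (2), $x(A')>b^*-\max_i x_i\ge\beta_0/2$.

The players of $L$ with $y_i>0$ form a prefix $P$. By (2), $y(P)\ge1/2-\beta_0/10\ge2/5$. If $A'\subseteq P$, the ordering gives
$$y(A')\ge y(P)\,\frac{x(A')}{x(P)}\ge\frac{\beta_0}{5}.$$
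Otherwise $P\subseteq A'$. Since $-1/2\le y(L\setminus P)\le0$, the ordering gives
$$y(A')\ge y(P)+y(L\setminus P)\,\frac{x(A'\setminus P)}{x(L\setminus P)}\ge\frac25-\frac12\cdot\frac{x(A')}{x(L)}\ge\frac25-\frac13\ge\frac{\beta_0}{5}.$$
By (2), adding any subset of $J$ to $A'$ leaves a $y$-value of at least $\beta_0/10=\lambda$.

*Approaching the budget.* Add members of $J_1$ one at a time, stopping just before the share would exceed $b^*$. By (2), this happens before $J_1$ is exhausted. The resulting coalition $A''$ satisfies
$$\tau:=W\bigl(b^*-x(A'')\bigr)\in[0,2B).$$

*Meeting the budget.* Put $F=\eta\gamma/(32B\theta)$. For $\theta$ in the stated range,
$$a_0\le F\le\min\{e^{\gamma n/100},\cos(\pi\eta)^{-m/4}\}.$$
Let $\xi\in[\xi_0,F]$. By (1), at most $\gamma n/8$ players have $\xi|v_i-w_i|>\eta$. By typicality, at most $\gamma n/8$ players of $R$ have $\langle\xi w_i\rangle<2\eta$. Hence at least $m/2$ players of $J_2$ have $\langle\xi v_i\rangle\ge\eta$.

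Apply Lemma 5.1 to $J_2$ with $z=\tau-a_0/F$. It gives $S\subseteq J_2$ with
$$\tau-2a_0/F\le v(S)-v(J_2)/2\le\tau .$$
The coalition $A=A''\cup S$ has $b-2a_0/(FW)\le x(A)\le b$. Finally, $2a_0/(FW)\le C_0\theta/n$ for $C_0=128a_0B/(\eta\gamma)$. ∎

An adversary facing a randomised protocol does not know the next movement $y$. It can instead bet on a direction.

**Corollary 5.4.** *Let $\theta,x,b$ be as in Lemma 5.3, and let $h\in[-1,1]^N$. There is a random coalition $A$ that always satisfies $b-\varepsilon\le x(A)\le b$ and, for every share vector $x'$,*
$$\mathbb E\,[x'(A)-x(A)]=\lambda\,h\cdot(x'-x).$$

*Proof.* Let $Z$ be the convex hull of the indicator vectors of the coalitions with $b-\varepsilon\le x(A)\le b$, plus all multiples of the all-ones vector. This set is closed and convex.

If $\lambda h\notin Z$, some $y$ satisfies $\lambda h\cdot y>\sup_{z\in Z}z\cdot y$. The supremum is finite, so $y(N)=0$. By Lemma 5.3 it is at least $\lambda\|y\|_1\ge\lambda h\cdot y$, a contradiction.

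Thus some distribution on these coalitions has mean indicator $\lambda h$ plus a multiple of the all-ones vector. That multiple is orthogonal to $x'-x$. ∎

Static adversaries already confine the trajectory to a neighbourhood of the genesis.

**Lemma 5.5.** *Let $\nu\le1/n$ and $e^{-cn}\le\delta\le c$. There is a constant $C_1\ge1$ such that, if a protocol is $(\delta,\nu)$-safe against static adversaries, each innocent run has drift at most $C_1\rho$ with probability at least $1-C\nu^{1/4}$. The same holds with safety and drift both restricted to heights up to $H^*$.*

*Proof.* Put $k=\min\{n,\lfloor\ln(1/\nu)/10\rfloor\}$ and $q=\sqrt{k/(8n)}$. Then $k\ge\kappa/20$ and $\nu\,11^k\le\nu^{3/4}$.

The adversary draws $h$ uniformly from $\{-1,1\}^N$. It then draws $A$ from Corollary 5.4 with $x=s$, $\theta=\delta$ and $b=\alpha-\delta$. In particular, $s(A)\ge\alpha-2\delta$.

Condition on a trajectory with $d(s^H,s)>2\delta/(\lambda q)$ for some $H$, and put $y=s^H-s$. Split $N$ into $k$ blocks of size at most $2n/k$. For a block $I$, the sum $h_I\cdot y_I$ is symmetric, has variance $\|y_I\|_2^2$, and has fourth moment at most $3\|y_I\|_2^4$. By the Paley–Zygmund inequality, it is at least $\|y_I\|_2/2$ with probability at least $3/32>1/11$.

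The blocks are independent. So, with probability at least $11^{-k}$,
$$h\cdot y\ge\tfrac12\sum_I\|y_I\|_2\ge q\|y\|_1 .$$
For such an $h$, the variable $y(A)$ has mean at least $\lambda q\|y\|_1$ and never exceeds $\|y\|_1/2$. With probability at least $\lambda q$, it is therefore at least $\lambda q\|y\|_1/2>2\delta$. In that case the adversary takes over.

Safety now gives
$$\Pr\bigl[\text{drift}>2\delta/(\lambda q)\bigr]\le\frac{\nu\,11^k}{\lambda q}\le C\sqrt n\,\nu^{3/4}\le C\nu^{1/4}.$$
Since $k\ge\kappa/20$, we have $2\delta/(\lambda q)\le C_1\rho$. ∎

Inside that neighbourhood, a mobile adversary profits from repeated crossings without knowing when they will occur.

**Lemma 5.6.** *Let $\theta$ and $\varepsilon$ be as in Lemma 5.3, and let $2\beta_0\le\beta<\alpha$. Put*
$$\ell=2\varepsilon/\lambda,\qquad K=\lceil4(\alpha-\beta+\theta)/\varepsilon\rceil .$$
*At a height $H_0$, let a coalition $U$ and a number $a$ be chosen from the trajectory so far. There is a passive mobile adversary with initial share $\beta$ and the following property. On every trajectory that stays within $\theta$ of $s$ while $U$ completes $K+1$ crossings of $[a,a+\ell]$ after $H_0$, it takes over by the last of them with probability at least $\beta_0/3$.*

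*Proof.* Let $\tau_0$ be the first height from $H_0$ onwards at which $U$ has share at most $a$. Let $\tau_1,\tau_2,\dots$ be the heights at which the subsequent crossings end. Write $b_j$ for the budget at height $\tau_j$.

Until $\tau_0$, the adversary holds a coalition with genesis share in $[\beta-\varepsilon,\beta]$. As $\varepsilon\le\theta$, we have $\beta-2\theta\le b_0\le\beta+\theta$. Put
$$g=\alpha-\beta,\qquad u=\max\{\theta,\min\{g,\beta_0/3\}\}.$$
For small $\theta$ we have $u\le\beta_0/3$, so $\beta-3u\ge\beta_0$.

At height $\tau_j$, if $b_j\in[\beta-3u,\alpha)$, the adversary re-selects using Corollary 5.4 with $b=b_j$. It takes $h=\mathbf 1_U$ for even $j$ and $h=-\mathbf 1_U$ for odd $j$. It stops if the budget is outside this interval or the shares are further than $\theta$ from $s$.

Condition on a trajectory as in the statement. The adversary's coins remain independent of it. Before the adversary stops,
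$$\mathbb E[b_{j+1}\mid b_0,\dots,b_j]\ge b_j-\varepsilon+\lambda\ell=b_j+\varepsilon,\qquad b_{j+1}\le b_j+2\theta .$$
Let $j^*$ be the stopping index, capped at $K$, and put $M=b_{j^*}-j^*\varepsilon$. Optional stopping gives $\mathbb EM\ge\beta-2u$.

If $b_{j^*}<\alpha$, then $M\le\beta-3u$. Indeed, either the budget fell below $\beta-3u$, or $j^*=K$ and $K\varepsilon\ge g+3u$. In every case $M\le\alpha+2u$. The probability $p$ of $b_{j^*}\ge\alpha$ therefore satisfies $p(g+5u)\ge u$.

If $g\le u$, this gives $p\ge1/6$. Otherwise $u=\beta_0/3$ and $g+5u\le1$, so $p\ge\beta_0/3$. ∎

We can now prove the limits that apply to every protocol.

**Theorem 5.7.** *Let the genesis be typical, and let $\nu\le1/n$, $\delta\ge e^{-cn}$ and $\rho\le c$. Fix a protocol and an innocent run.*

1. *If the protocol is $(\delta,\nu)$-safe against static adversaries, the drift and oscillation are at most $C\rho$ with probability at least $1-C\nu^{1/4}$.*
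2. *If it is $(\delta,\nu)$-safe against mobile adversaries, the oscillation is at most $C\rho/n$ with probability at least $1-C\nu^{1/4}$.*
3. *Suppose it is $(\delta,\nu)$-safe against mobile adversaries only up to height $H^*$. Then any fixed coalition crosses any fixed interval of length $C\rho/n$ more than $Cn$ times by that height with probability at most $C\nu^{1/4}$.*

*Proof.* Part 1 is Lemma 5.5. For the other parts, take $\theta=C_1\rho$ and $\beta=\alpha-\delta$ in Lemma 5.6. Then $\ell=O(\rho/n)$ and $K=O(n)$. By Lemma 5.5, the trajectory leaves distance $\theta$ with probability at most $C\nu^{1/4}$.

For part 3, apply Lemma 5.6 with $H_0=1$. The probability of staying within $\theta$ and completing $K+1$ crossings by height $H^*$ is at most $3\nu/\beta_0$.

For part 2, consider the finitely many pairs $(U,a)$ with $a\in\ell\mathbb Z\cap[0,1]$. If the oscillation exceeds $2\ell$, then for one such pair $U$ crosses $[a,a+\ell]$ infinitely often. Let $\zeta$ be the first pair with this property in a fixed order, or a dummy value if there is none.

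The variable $\zeta$ is a function of the trajectory and takes finitely many values. By Lévy's zero-one law [11], its most likely value given $s^1,\dots,s^{H_0}$ is correct with probability tending to 1 as $H_0\to\infty$. Run the adversary of Lemma 5.6 on this guess, and let $H_0\to\infty$. We obtain
$$\Pr[\text{drift}\le\theta\text{ and oscillation}>2\ell]\le3\nu/\beta_0 . \qquad ∎$$

If the trajectory is deterministic, the adversary can collect every sufficiently large movement, whether or not it recurs. A *move* is a pair of heights $H<H'$, and its *size* is $d(s^H,s^{H'})$. Moves are *non-overlapping* if each ends no later than the next begins.

**Lemma 5.8.** *Let $\theta,\varepsilon,\beta,\ell$ be as in Lemma 5.6. Suppose a deterministic trajectory has drift at most $\theta$. Suppose it contains finitely many non-overlapping moves, each of size at least $\ell$, with total size at least $(\alpha-\beta)/\lambda$. Then a passive mobile adversary with initial share $\beta$ takes over by the end of the last move.*

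*Proof.* Apply Lemma 5.3 at the start of each move and at the start of the gap before it, with $y$ the change in shares over that period. A gap lowers the budget by at most $\varepsilon$. A move of size $D$ raises it by at least $2\lambda D-\varepsilon$.

Each move and its preceding gap thus gain at least $2\lambda D-2\varepsilon\ge\lambda D$. The budget at each selection is at least $\beta-\varepsilon\ge\beta_0$, so Lemma 5.3 applies until the takeover. ∎

**Corollary 5.9.** *Let the genesis be typical and $e^{-cn}\le\delta\le c$. Suppose a protocol is $(\delta,0)$-safe against mobile adversaries. In any innocent run with a deterministic trajectory, non-overlapping moves of size at least $C\delta/n$ have total size at most $\delta/\lambda$.*

*Proof.* Lemma 5.5 bounds the drift by $C_1\delta$. Apply Lemma 5.8 with $\theta=C_1\delta$. ∎

The total is of the right order. Re-selection never increases the adversary's share, so any trajectory with $\sum_Hd(s^H,s^{H+1})<\delta$ is safe.

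## 6 Ticketstake

The attack relies on the absence of an approximate common divisor of the stakes. Ticketstake creates one. It is a rule for updating the shares recorded in a ledger, and it leaves the consensus mechanism unspecified.

### 6.1 Threat Model

The adversary is that of Definition 4.1, and its players may deviate arbitrarily. We assume the ledger is consistent and applies the rule correctly.

When $\nu>e^{-n}$, we also assume a public coin that the adversary cannot bias. It is revealed with the decision at height 2, after $A_1$ has been chosen. When $\nu\le e^{-n}$, no coin is needed.

### 6.2 Rule Outline

The value of a ticket is $\mu=\rho/(8n)=\delta/(8\sqrt{n\kappa})$.

> **Algorithm 1: Ticketstake**
>
> 1. At height 2, round each $s_i/\mu$ to an integer $t_i$. If $\kappa=n$, round up. Otherwise, independently for each player, round up with probability equal to the fractional part, and down with the remaining probability.
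> 2. Put $T=\sum_it_i$ and $z=t/T$, or $z=s$ if $T=0$. Set $s^2=z$.
> 3. At every later height, apply any rewards and penalties that leave $d(s^H,z)\le\mu/4$.

The adversary may influence step 3 freely. The shares may move forever, and the total length of their path is unrestricted.

## 7 Proving Ticketstake is Optimal

The reason for safety is that no exchange can buy an additional ticket.

**Lemma 7.1.** *Let $t$ be a non-negative integer vector with sum $T>0$, and let $d(x,t/T)<1/(2T)$. If $x(A')\le x(A)$, then $t(A')\le t(A)$.*

*Proof.* We have
$$\frac{t(A')}{T}<x(A')+\frac1{2T}\le x(A)+\frac1{2T}<\frac{t(A)+1}{T},$$
and both ticket counts are integers. ∎

**Lemma 7.2.** *For every genesis, every $\delta\in(0,\alpha)$ and every $\nu\le1/n$, Ticketstake is $(\delta,\nu)$-safe against mobile adversaries.*

*Proof.* Put $\beta=\alpha-\delta$, and consider the event
$$\mu\,t(A_1)\le\beta+\delta/8,\qquad|\mu T-1|\le\delta/8 .$$
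If $\kappa=n$, it always holds, because the total rounding error is at most $n\mu=\delta/8$. Otherwise, Hoeffding's inequality bounds each of the three one-sided failures by
$$\exp\bigl(-2(\delta/8)^2/(n\mu^2)\bigr)=e^{-2\kappa}=\nu^2 .$$
The event then fails with probability at most $3\nu^2\le\nu$.

On this event, $z(A_1)\le(\beta+\delta/8)/(1-\delta/8)\le\beta+\delta/4$, and $\mu/4<1/(2T)$. By Lemma 7.1, the adversary never holds more than $t(A_1)$ tickets. Its budget is always at most $\beta+\delta/4+\mu/4<\alpha$. ∎

**Theorem 7.3.** *Let the genesis be any outcome of Definition 3.1, and let $\nu\le1/n$ and $0<\rho\le c$. In the model of Section 6.1:*

1. *Some rule is $(\delta,\nu)$-safe against mobile adversaries and always has oscillation at least $\rho/(64n)$.*
2. *Some rule is $(\delta,\nu)$-safe against static adversaries and always has oscillation at least $\rho/5$.*

*Proof.* For part 1, use Ticketstake. Choose $j$ with $z_j\le1/2$, and let $e_j$ be the $j$-th unit vector. Alternate between $z$ and $(1-\mu/4)z+(\mu/4)e_j$. Their distance lies in $[\mu/8,\mu/4]$, so Lemma 7.2 applies.

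For part 2, arrange $R$ in disjoint pairs, of which there are between $n/5$ and $n/2$. Within each pair, transfer a share of $\rho/n$ in an independent uniformly random direction. If $\kappa=n$, use fixed directions. The transfers are possible because $s_i\ge1/(2Bn)$ on $R$. Let $y$ be the resulting change, and alternate between $s$ and $s+y$. The oscillation is at least $\rho/5$.

A takeover requires $y(A_1)\ge\delta$. If $\kappa=n$, then $y(A_1)\le\rho/2=\delta/2$. Otherwise, Hoeffding's inequality bounds the probability by $\exp(-\delta^2n/\rho^2)=\nu$. ∎

We finish with rules that pay one player per block. A protocol is *single-winner with inflation $r>0$* if it has an innocent run with infinitely many decisions, each of the form
$$s^{H+1}=\frac{s^H+re_j}{1+r}$$
for some player $j$. The winner may be random and may depend on the whole history.

**Lemma 7.4.** *Let the genesis be any outcome of Definition 3.1. If a single-winner trajectory has drift at most $1/(16B)$, any $\lfloor n/4\rfloor$ consecutive decisions form a move of size at least $c\min\{1,nr\}$.*

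*Proof.* Put $k=\lfloor n/4\rfloor$. At least $n/4$ players in $R$ go unpaid during these $k$ decisions. Their total share is at least $1/(8B)$ at genesis, and so at least $1/(16B)$ at the start of the move. They lose a fraction $1-(1+r)^{-k}\ge\frac12\min\{1,kr\}$ of it. ∎

For a target share vector $z$, the *greedy rule* pays a player maximising $z_i-s^H_i$, with ties broken by index.

**Lemma 7.5.** *Under the greedy rule, $s_i^H\le\max\{z_i+r,\ s_i(1+r)^{1-H}\}$ for all $i$ and $H$.*

*Proof.* Use induction on $H$. The winner has share at most $z_i$ before it is paid, and so at most $z_i+r$ afterwards. Every other share is divided by $1+r$. ∎

**Theorem 7.6.** *Let the genesis be typical, $\nu\le e^{-n}$ and $e^{-cn}\le\delta\le c$.*

1. *A single-winner protocol that is $(\delta,\nu)$-safe against static adversaries has $r\le C\delta/n$. If it is $(\delta,\nu)$-safe against mobile adversaries, then $r\le C\delta/n^2$.*
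2. *The greedy rule with target $s$ is $(\delta,0)$-safe against static adversaries if $r<\delta/n$. However, if $e^{-cn}\le nr\le c$, a passive mobile adversary with initial share $2\beta_0$ takes it over within $C/r$ decisions.*
3. *Let $t_i=\lceil8ns_i/\delta\rceil$ and $T=\sum_it_i$. The greedy rule with target $t/T$ is $(\delta,0)$-safe against mobile adversaries if $r\le\delta/(32n^2)$.*

*Proof.* For part 1, note that $\rho=\delta$. By Theorem 5.7, with positive probability the drift is at most $C\delta\le1/(16B)$, and the oscillation is at most $C\delta$ in the static case or $C\delta/n$ in the mobile case. Lemma 7.4 gives infinitely many non-overlapping moves of size at least $c\min\{1,nr\}$. Some coalition witnesses infinitely many of them, so the oscillation is at least this large. Both bounds follow.

For part 2, Lemma 7.5 gives $s^H_i\le s_i+r$, so the drift is at most $nr$. This proves the static claim. For the mobile claim, take $\theta=nr$ in Lemma 5.8, so that $\ell=O(r)$. By Lemma 7.4, each block of $\lfloor n/4\rfloor$ decisions is a move of size at least $cnr$, which exceeds $\ell$ for large $n$. Hence $O(1/(nr))$ such blocks suffice for a takeover.

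For part 3, put $\mu=\delta/(8n)$ and $z=t/T$. Then $\mu T\le1+\delta/8$ and $z_i\ge s_i/(1+\delta/8)$. Let $k=\lceil\delta/(8r)\rceil$, so that $(1+r)^k\ge1+\delta/8$.

Each decision moves the shares by at most $r$. Throughout the first $k$ decisions, the budget is therefore at most $\alpha-\delta+\delta/8+r$. From height $k+1$ onwards, Lemma 7.5 gives
$$d(s^H,z)\le nr\le\mu/4<1/(2T).$$
By Lemma 7.1, the adversary's ticket count never increases after that height. Its budget stays at most $\alpha-\delta+\delta/8+r+2nr<\alpha$. ∎

## 8 Conclusion

A margin between the adversary's initial share and the threshold lets a protocol relax the exact fairness of [1]. For typical stakes and small margins, we have determined by how much. Allowing the adversary to re-select its players reduces the tolerable oscillation by a factor of order $n$. The attack needs no deviation, so slashing cannot detect it. Rounding the stakes is an optimal defence up to constant factors.

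Three questions remain open. Our bounds assume that $\rho$ is below a small constant, and we have not treated larger margins, where a protocol may concentrate stake on a small committee. Ticketstake relies on unspent budget being lost, whereas the attacks do not. Finally, we have controlled only the adversary's share. A complete ByRa protocol for mobile adversaries must also provide incentives within the room that Ticketstake leaves, and must handle the old signatures exploited in Proposition 4.3.
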